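\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{example}[theorem]{\bf Example}
\newtheorem{definition}[theorem]{\bf Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\newenvironment{remark}{\noindent{\bf Remark}}{\vspace{2ex}}

\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\br}{\mathbf r}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\rA}{\mathrm A}
\newcommand{\rG}{\mathrm G}
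\newcommand{\rP}{\mathrm P}
\newcommand{\rX}{\mathrm X}
\newcommand{\T}{\mathsf T}

\begin{document}
\title{\bf Minimal Norm Interpolation with the $\ell^p$ Quasi-Norms:\\
The Exact Cost of Overfitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the excess risk of minimal $\ell^p$ norm interpolation of
noisy data for $0<p<1$. With isotropic Gaussian inputs and a sparse target, the
minimal $\ell^1$ norm interpolant is known to be consistent, but the available
bounds do not decide consistency for any smaller exponent. We prove that the
excess risk of every minimizer converges to $(1-p)\sigma^2$, where $\sigma^2$ is
the noise level. This holds whenever the sample size $n$, the dimension $d$, and
the sparsity $s$ satisfy $d/n\to\infty$ and $(s+1)\log(d/n)=o(n)$. We also find
the minimal quasi-norm with its sharp constant. For $\ell^p$ regularized least
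squares, we obtain the limiting training error and excess risk as explicit
functions of the regularization parameter, and locate the parameter below which
consistency fails. As an application, diagonal and convolutional linear networks
of depth $D\ge3$ that interpolate with the smallest weights have limiting excess
risk $(1-2/D)\sigma^2$. Their overfitting is therefore tempered rather than benign.
\end{abstract}

\section{Introduction}

Models that interpolate their training data are now common in machine learning,
and they often predict well even when the labels are noisy
\cite{Belkin2019,Zhang2017}. An overparameterized model has many interpolants, so
its performance depends on the rule that selects one of them. The rule most often
studied is the minimization of a norm. Following \cite{Mallinar2022}, overfitting
is called \emph{benign} if the excess risk tends to zero, \emph{tempered} if it
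tends to a positive finite value, and \emph{catastrophic} if it diverges. Deciding
which behavior a given norm produces is a basic problem of learning theory.

The classical setting for this problem is linear regression with $n$ samples in
dimension $d\gg n$ and noise level $\sigma^2$. The minimal $\ell^2$ norm
interpolant has a closed form and is well understood
\cite{Bartlett2020,Hastie2022,Muthukumar2020}. For the $\ell^1$ norm, Wang,
Donhauser, and Yang \cite{Wang2022} proved that the excess risk is asymptotic to
$\sigma^2/\log(d/n)$. Their theorem assumes isotropic Gaussian inputs, Gaussian
noise, a target with $O(n/\log^5(d/n))$ nonzero entries, and
$Cn\log^2n\le d\le\exp(cn^{1/5})$. Faster rates are possible for $1<p<2$
\cite{Donhauser2022}. General norms are treated in \cite{Koehler2021,Kur2026}, and
the recent papers \cite{Adamczak2026,Barzilai2026} give conditions for benign
overfitting for all $p>1$ with non-Gaussian inputs. Thus every exponent $p\ge1$
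admits benign overfitting under a suitable Gaussian design.

These results leave out the range $0<p<1$. The corresponding quasi-norms have long
been used in variable selection and compressed sensing
\cite{Chartrand2007,Foucart2009,Frank1993}. They are also the penalties that depth
creates. In a diagonal linear network with $D$ layers, minimizing the sum of the
squared weights amounts to minimizing the $\ell^{2/D}$ quasi-norm of the predictor.
In a convolutional linear network, the same holds for its Fourier coefficients
\cite{Dai2021,Gunasekar2018}. For these architectures, the theory for $p\ge1$ ends
at two layers. Deep fully connected linear networks can overfit benignly
\cite{Chatterji2023}, but they remain tied to the $\ell^2$ norm.

To our knowledge, it has remained open whether minimal $\ell^p$ norm interpolation
is consistent for any $0<p<1$, even with isotropic Gaussian inputs and a zero
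target. The quotient property of Gaussian matrices leads to an upper bound of order
$\sigma^2$ \cite{Saab2010,Wojtaszczyk2010}. In the other direction, the lower
bounds for sparse interpolants \cite{Chatterji2022,Muthukumar2020} decay like a
power of $1/\log(d/n)$. For $d$ proportional to $n$, formulas for the risk of
global minimizers have been derived with the nonrigorous replica method
\cite{Zheng2017}.

The purpose of this paper is to close this gap. Let the inputs be standard
Gaussian, let the target $\bw^*$ have at most $s$ nonzero entries, and put
$N=n/(2\log(d/n))$. For fixed $0<p<1$, we establish the following limits in
probability as $d/n\to\infty$ and $(s+1)/N\to0$.
\begin{enumerate}
\item Every minimal $\ell^p$ norm interpolant $\widehat\bw$ has \textbf{excess risk}
\[
\|\widehat\bw-\bw^*\|_2^2=(1-p+o(1))\,\sigma^2 .
\]
\item Its quasi-norm satisfies
\[
\|\widehat\bw\|_p^p=\|\bw^*\|_p^p+(\kappa_p+o(1))\,\sigma^pN^{1-p/2},\qquad
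\kappa_p=\frac{2-p}{p}\Bigl(\frac{2-p}{2-2p}\Bigr)^{1-p}.
\]
\item Every solution of an $\ell^p$ regularized least squares problem whose
training error is at most $\sigma^2$ obeys the \textbf{linear law}
\[
\text{excess risk}=(1-p)\,(\sigma^2-\text{training error})+o(\sigma^2).
\]
\end{enumerate}
All three statements come with nonasymptotic error bounds. They allow any noise
vector independent of the inputs and any magnitudes for the entries of $\bw^*$.
They concern global minimizers and near-minimizers. We make no claim about the
stationary points reached by gradient descent.

The main difficulty is the loss of duality. The sharp analyses in
\cite{Donhauser2022,Wang2022} rely on the convex Gaussian min-max theorem, and
\cite{Barzilai2026} works with the dual optimization problem. For $p<1$, the convex
hull of the unit ball is the $\ell^1$ ball, so the dual norm does not depend on
$p$. We use a different property of $\ell^p$: after sorting, the vectors of a
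bounded set have uniformly small $\ell^1$ tails. We cut an arbitrary candidate into
sorted blocks and subtract their contributions from the noise one at a time. The
tail estimate keeps the number of relevant blocks small enough for a union bound to
control the correlation of each block with the preceding residual. The $p$-th powers
of the residual norms then telescope, which gives a lower bound on the quasi-norm.
A greedy construction attains this bound. Consequently, every minimizer nearly
gives equality at each step, and this determines its Euclidean norm.

Several ingredients come from earlier work. Decomposition into sorted blocks is
standard in compressed sensing \cite{Candes2006,Foucart2009}, and the uniform tail
estimate is used in \cite{WangSongZhang2026} to prove compactness for kernel
expansions. The greedy construction is a matching pursuit \cite{Mallat1993} with
geometrically decreasing steps. It is close to the successive encoder for sparse
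regression codes in \cite{Venkataramanan2014}, with a step length adapted to $p$.
Applying a union bound to every initial segment of a sequence of choices is
familiar from the generalized random energy model \cite{Derrida1985}. The new part
is the sharp lower bound and its stability, given in Theorem~\ref{thm:stability}.

The paper proceeds as follows. Section~\ref{sec:design} introduces the model and
verifies three conditions on the design. Section~\ref{sec:noise} determines the
quasi-norm needed to fit pure noise. Section~\ref{sec:risk} derives the excess risk
of interpolation and regularized learning. Section~\ref{sec:networks} treats
grouped penalties and deep linear networks.

\section{Gaussian Designs and $\ell^p$ Quasi-Norms for $0<p<1$}\label{sec:design}

This section collects the tools for the analysis. We first prove two elementary
inequalities, then describe the regression model, and finally show that a Gaussian
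design satisfies three conditions with high probability. The arguments in
Sections~\ref{sec:noise} and~\ref{sec:risk} use the design only through these
conditions.

The exponent $0<p<1$ is fixed throughout. The letters $c$ and $C$ denote positive
constants that depend only on $p$ and may change from line to line. The same
convention applies to $O(\cdot)$. For a matrix, $\|\cdot\|$ is the spectral norm.
For an index set $S$, the vector $\bu_S$ agrees with $\bu$ on $S$ and vanishes
elsewhere, and $\rA_S$ consists of the columns of $\rA$ indexed by $S$.

\subsection{$\ell^p$ inequalities}

Write $\|\bu\|_p^p=\sum_j|u_j|^p$, and recall the subadditivity
$\|\bu+\bv\|_p^p\le\|\bu\|_p^p+\|\bv\|_p^p$.

\begin{definition}
List the indices of a vector $\bu$ in order of nonincreasing $|u_j|$. The
\emph{sorted blocks of size $k$} are the consecutive sets $S_1,S_2,\ldots$ of $k$
indices in this list, where the last set may be smaller. The \emph{block norms} are
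$h_i:=\|\bu_{S_i}\|_2$. They form a nonincreasing sequence, which we extend by zeros.
\end{definition}

\begin{lemma}[Tails of sorted blocks]\label{lem:sort}
Let $h_i$ be the block norms of $\bu$ for blocks of size $k$, and put
$H:=k^{p/2-1}\|\bu\|_p^p$. Then
\[
\sum_{i\ge2}h_i^p\le H,\qquad \sum_{i>l}h_i\le H^{1/p}\,l^{1-1/p}\quad(l\ge1).
\]
\end{lemma}
\begin{proof}
Each $j\in S_{i+1}$ satisfies $|u_j|^p\le\|\bu_{S_i}\|_p^p/k$. Hence
$h_{i+1}^p\le k^{p/2-1}\|\bu_{S_i}\|_p^p$, and summation gives the first
inequality. By monotonicity, $h_{l+1}^p\le H/l$. Therefore
$\sum_{i>l}h_i\le h_{l+1}^{1-p}\sum_{i>l}h_i^p\le(H/l)^{1/p-1}H$.
\end{proof}

Introduce the constants
\begin{equation}\label{eq:constants}
\nu:=\frac{2(1-p)}{2-p}\in(0,1),\qquad \gamma_p:=\nu^{1-p}(2-\nu),\qquad
\kappa_p:=\frac{2}{p\gamma_p}.
\end{equation}
The factor $1-p$ in our results comes from the case of equality in the next lemma.

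\begin{lemma}\label{lem:scalar}
For $h,t\ge0$, the quantity $\Psi(h,t):=\gamma_ph^pt^{2-p}-(2ht-h^2)$ is
nonnegative, and
\begin{equation}\label{eq:scalar}
\bigl|h^2-(1-p)(2ht-h^2)\bigr|\le C\,\Psi(h,t)^{1/2}\,(h^2+h^pt^{2-p})^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Both claims are immediate if $h=0$ or $t=0$. By homogeneity, we may take $t=1$ and
$h>0$. The function $\psi(h)=2h^{1-p}-h^{2-p}$ satisfies $\psi''<0$,
$\psi'(\nu)=0$, and $\psi(\nu)=\gamma_p$. Thus $\Psi(h,1)=h^p(\gamma_p-\psi(h))$ is
positive except at $h=\nu$, where it has a zero of order exactly two. The left side
of \eqref{eq:scalar} equals $(2-p)h|h-\nu|$. The quotient
\[
\frac{h^2(h-\nu)^2}{\Psi(h,1)(h^2+h^p)}
\]
extends continuously to $h=\nu$, tends to $0$ as $h\downarrow0$, and tends to $1$
as $h\to\infty$. It is therefore bounded.
\end{proof}

\subsection{The regression model}

Let $d>n$, and let $\rX\in\bR^{n\times d}$ have independent standard normal
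entries. We observe
\[
\by=\rX\bw^*+\bxi,
\]
where $\bw^*\in\bR^d$ is $s$-sparse, that is, it has at most $s$ nonzero entries.
The noise $\bxi\in\bR^n$ is a fixed nonzero vector, and $\sigma^2:=\|\bxi\|_2^2/n$.
Random noise independent of $\rX$ is covered by conditioning. If its entries are
i.i.d.\ and centered with a fixed finite variance, then $\sigma^2$ converges to
that variance. The \emph{training error} and the \emph{excess risk} of
$\bw\in\bR^d$ are
\[
R(\bw):=\frac1n\|\by-\rX\bw\|_2^2,\qquad
\cE(\bw):=\bE_{\bx\sim\mathcal N(0,\mathrm I_d)}\langle\bx,\bw-\bw^*\rangle^2
=\|\bw-\bw^*\|_2^2 .
\]
Put
\begin{equation}\label{eq:eta}
L:=\log\frac dn,\qquad N:=\frac n{2L},\qquad
\Delta:=\frac1L+\frac{s+1}N,\qquad \eta:=\Delta^{p(1-p)/9}.
\end{equation}
From now on we assume that $\Delta\le\Delta_p$, where $\Delta_p>0$ is a
sufficiently small constant depending only on $p$. Thus $\eta$ is small, while $L$
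and $N$ are large.

The proofs use the auxiliary parameters
\[
\varepsilon:=\eta^{1/p},\quad J:=\lceil\varepsilon^{-4}\rceil,\quad
b:=\lfloor\eta^2N/J\rfloor,\quad \delta:=b/N,\quad
m:=\lceil(\eta\delta)^{-1/(1-p)}\rceil .
\]
Here $b$ will be the block size, and the blocks numbered $J+1$ to $m$ will carry
the main contribution. Since $N\ge1/\Delta$, we have $\eta^2N/J\ge1$, and hence
$\delta\ge\eta^2\varepsilon^4/4$. For $\eta\le1/4$, this gives
$(\eta\delta)^{-1}\le\eta^{-8/p}$ and $m\le2\eta^{-8/(p(1-p))}$. Using
$p(1-p)\le1/4$ and $L\ge1/\Delta$, we obtain
\begin{equation}\label{eq:parameters}
Jb\le\eta^2N,\qquad \sqrt\delta\le\eta\varepsilon^2,\qquad
J<\frac1{\eta\delta}\le m\le2\eta^4L,\qquad \frac1L+\frac{s+1}N\le\eta^2 .
\end{equation}
In particular, $2mb\le2mN<n$.

\subsection{Conditions on the design}

Set $\rA:=\rX/\sqrt n$ and $\bz:=\bxi/\|\bxi\|_2$. We shall work under the
following conditions.
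\begin{description}
\item[(G1)] For every integer $k\in[b,N]$, every $k$-sparse vector $\bv$, and every
$t\in\bR$,
\[
\bigl|\,\|t\bz+\rA\bv\|_2^2-t^2-\|\bv\|_2^2\,\bigr|
\le10\sqrt{k/N}\,(t^2+\|\bv\|_2^2).
\]
\item[(G2)] For every $\bx\in\bR^n$, we have
$\|\rA^\T\bx\|_\infty\ge(1-3\eta)N^{-1/2}\|\bx\|_2$.
\item[(G3)] For every $1\le k\le m$ and all pairwise disjoint index sets
$S_1,\ldots,S_k$ of size $b$,
\[
\sum_{i=1}^k\|\rP_{i-1}\rA_{S_i}\|^2\le(1+2\eta)^2k\delta,
\]
where $\rP_{i-1}$ is the orthogonal projection onto the span of $\bz$ and the
columns of $\rA$ indexed by $S_1\cup\cdots\cup S_{i-1}$.
\end{description}
Condition (G1) is a restricted isometry property \cite{Candes2006}. Condition (G2)
is an inradius bound for Gaussian polytopes of the type found in
\cite{Gluskin1989,Wojtaszczyk2010}. It says that every unit vector has squared
correlation at least about $1/N$ with some column. Condition (G3) says that
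successive choices of columns cannot achieve more than this on average. The
agreement of the two leading constants is essential below.

We use the following standard facts.

\begin{lemma}[\cite{Boucheron2013,Davidson2001}]\label{lem:gauss}
Let $\rG$ be a $k\times l$ matrix with independent standard normal entries.
\begin{enumerate}
\item If $f$ is $1$-Lipschitz for the Frobenius norm, then
$\operatorname{Var}f(\rG)\le1$ and $\bP\{f(\rG)>\bE f(\rG)+t\}\le e^{-t^2/2}$ for
$t\ge0$.
\item We have $\bE\|\rG\|\le\sqrt k+\sqrt l$. If $k\ge l$, the smallest singular
value of $\rG$ has expectation at least $\sqrt k-\sqrt l$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:design}
Conditions (G1)--(G3) hold simultaneously with probability at least $1-7e^{-N}$.
\end{theorem}
\begin{proof}
By \eqref{eq:parameters}, we have $1/\delta\le L$ and $\eta L\ge\sqrt L$. As $L$ is
large, $\log(ed/b)=L+\log(2eL/\delta)\le(1+\eta)L$. Consequently,
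\begin{equation}\label{eq:count}
\binom dk\le e^{(1+\eta)kL},\qquad k\ge b.
\end{equation}

We start with (G1). Fix a set $S$ of size $k\in[b,N]$, and put
$a:=2\sqrt{k/N}\le2$. Note that $\sqrt k+\sqrt{6kL}\le\sqrt{8kL}=a\sqrt n$. By
Lemma~\ref{lem:gauss}, outside an event of probability $3e^{-3kL}$, the singular
values of $\rA_S$ lie in $[1-a,1+a]$ and $\|\rA_S^\T\bz\|_2\le a$. For $\bv$
supported on $S$, the left side of (G1) is then at most
\[
2a|t|\,\|\bv\|_2+(2a+a^2)\|\bv\|_2^2\le5a\,(t^2+\|\bv\|_2^2).
\]
By \eqref{eq:count}, (G1) fails with probability at most
$\sum_{k\ge b}3e^{-kL}\le4e^{-bL}$.

For (G2), put $\tau:=(1-\eta)\sqrt{2L}\ge1$. A standard normal variable $g$
satisfies
\[
\bP\{|g|\ge\tau\}\ge\frac{e^{-\tau^2/2}}{\sqrt{2\pi}\,\tau}
\ge\frac{e^{-(1-\eta)L}}{4\sqrt L}.
\]
For a fixed unit vector $\bx$, the number of entries of $\rX^\T\bx$ with modulus at
least $\tau$ is therefore binomial with mean at least
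$ne^{\eta L}/(4\sqrt L)\ge nL$. Since $b\le nL/2$, Chernoff's bound shows that this
number is smaller than $b$ with probability at most $e^{-nL/8}$. The unit sphere
has an $\eta\sqrt\delta$-net with at most
$(3/(\eta\sqrt\delta))^n\le(3L)^n\le e^{nL/16}$ points. Thus, outside an event of
probability $e^{-nL/16}$, every point of the net satisfies
\[
\Phi(\bx):=\max_{|S|=b}\|\rA_S^\T\bx\|_2\ge\tau\sqrt{b/n}=(1-\eta)\sqrt\delta .
\]
Under (G1), the function $\Phi$ is $2$-Lipschitz, so $\Phi\ge(1-3\eta)\sqrt\delta$
on the whole sphere. The inequality $\Phi(\bx)\le\sqrt b\,\|\rA^\T\bx\|_\infty$ now
gives (G2).

For (G3), fix $k\le m$ and the sets $S_1,\ldots,S_k$. The range of $\rP_{i-1}$
almost surely has dimension $(i-1)b+1$. Let the columns of $\mathrm U_{i-1}$ be the
orthonormal basis of this range given by the Gram--Schmidt process, and put
$\rG_i:=\mathrm U_{i-1}^\T\rX_{S_i}$. The matrices
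$\mathrm U_{i-1},\rG_1,\ldots,\rG_{i-1}$ are functions of
$\rX_{S_1},\ldots,\rX_{S_{i-1}}$, and $\rX_{S_i}$ is independent of these. Hence
$\rG_1,\ldots,\rG_k$ are independent matrices with independent standard normal
entries. The variable
\[
Z:=\Bigl(\sum_{i=1}^k\|\rG_i\|^2\Bigr)^{1/2}
=\Bigl(n\sum_{i=1}^k\|\rP_{i-1}\rA_{S_i}\|^2\Bigr)^{1/2}
\]
is a $1$-Lipschitz function of these entries. Lemma~\ref{lem:gauss} gives
$\bE\|\rG_i\|^2\le(\sqrt{ib}+\sqrt b)^2+1\le5mb$. By \eqref{eq:parameters}, it
follows that $\bE Z\le\sqrt{5mkb}\le\eta\sqrt{2kbL}$. Therefore
\[
\bP\bigl\{Z>(1+2\eta)\sqrt{2kbL}\bigr\}\le e^{-(1+\eta)^2kbL}\le e^{-(1+2\eta)kbL}.
\]
Observe that $2kbL/n=k\delta$. By \eqref{eq:count}, there are at most
$e^{(1+\eta)kbL}$ choices of $(S_1,\ldots,S_k)$. Thus (G3) fails with probability
at most $\sum_{k\ge1}e^{-\eta kbL}$.

Finally, $\eta bL=\eta\delta LN\ge N$ by \eqref{eq:parameters}, and $nL/16\ge N$.
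The three exceptional probabilities are at most $4e^{-N}$, $e^{-N}$, and $2e^{-N}$.
\end{proof}

\section{The Cost of Fitting Noise for $0<p<1$}\label{sec:noise}

This section determines the quasi-norm needed to approximate the unit vector $\bz$
to a given accuracy. We obtain an upper bound by successive approximation. We then
prove a matching lower bound and show that all vectors that nearly attain it have
nearly the same Euclidean norm. For a coefficient vector $\bu$, write
\[
F(\bu):=\frac{\|\bu\|_p^p}{\kappa_pN^{1-p/2}},\qquad r(\bu):=\|\bz-\rA\bu\|_2 .
\]

\subsection{Successive approximation}

\begin{lemma}\label{lem:greedy}
Assume (G1) and (G2). For every $\tau\in[0,1]$, there exists $\bv\in\bR^d$ such
that
\[
r(\bv)\le\tau,\qquad F(\bv)\le1-\tau^p+C\eta .
\]
\end{lemma}
\begin{proof}
Put $\theta:=(1-3\eta)N^{-1/2}$ and $\bv_0:=0$. Given $\bv_k$, let
$\bx_k:=\bz-\rA\bv_k$. By (G2), some column $\mathbf a_j$ of $\rA$ satisfies
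$|\langle\mathbf a_j,\bx_k\rangle|\ge\theta\|\bx_k\|_2$. Define
\[
\bv_{k+1}:=\bv_k+\nu\theta\|\bx_k\|_2
\operatorname{sign}\langle\mathbf a_j,\bx_k\rangle\,\mathbf e_j,
\]
where $\mathbf e_j$ is the $j$-th standard basis vector. Condition (G1) gives
$\|\mathbf a_j\|_2^2\le1+10\eta$, and so
\[
\|\bx_{k+1}\|_2^2\le(1-2\beta)\|\bx_k\|_2^2,\qquad
\beta:=\tfrac12\nu\theta^2(2-\nu-10\eta\nu)=(1+O(\eta))\frac{\nu(2-\nu)}{2N}.
\]
Here $0<\beta\le1/(2N)\le\eta$. It follows that $\|\bx_k\|_2\le e^{-\beta k}$. By
subadditivity and \eqref{eq:constants},
\[
\|\bv_k\|_p^p\le(\nu\theta)^p\,\frac{1-e^{-p\beta k}}{1-e^{-p\beta}}
\le(1+C\eta)\,\kappa_pN^{1-p/2}\,(1-e^{-p\beta k}).
\]
If $\tau>0$, take $\bv=\bv_k$ for the least $k\ge0$ with $e^{-\beta k}\le\tau$.
Then $e^{-p\beta k}\ge e^{-\beta}\tau^p\ge\tau^p-\eta$, as required. If $\tau=0$,
take $\bv=\lim_k\bv_k$, which exists because the increments are summable.
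\end{proof}

\subsection{The lower bound and its stability}

The two results of this subsection are deterministic. They apply to any matrix
$\rA$ with at least $mb$ columns that satisfies the stated conditions.

\begin{lemma}\label{lem:apriori}
Under (G1), every vector $\bu$ satisfies
\[
\|\bu\|_2\le2r(\bu)+CF(\bu)^{1/p},\qquad
\|\rA\bu\|_2\le2\|\bu\|_2+CF(\bu)^{1/p}.
\]
\end{lemma}
\begin{proof}
Use sorted blocks of size $k=\lfloor N/400\rfloor\ge b$, for which
$10\sqrt{k/N}\le1/2$. Lemma~\ref{lem:sort} with $l=1$ gives
$t:=\sum_{i\ge2}h_i\le CF(\bu)^{1/p}$. By (G1), $\|\rA\bu_{S_i}\|_2\le2h_i$ for
every $i$. Hence $\|\rA\bu\|_2\le2h_1+2t$, which proves the second inequality.
Condition (G1) also gives $h_1\le2\|\bz-\rA\bu_{S_1}\|_2\le2r(\bu)+4t$. The first
inequality follows from $\|\bu\|_2\le h_1+t$.
\end{proof}

\begin{theorem}\label{thm:stability}
Assume (G1) and (G3). Let $\bu$ satisfy $F(\bu)\le3$ and $r(\bu)\le2$, and put
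\[
\Gamma:=F(\bu)+r(\bu)^p-1 .
\]
Then $\Gamma\ge-C\eta$, and
\begin{equation}\label{eq:stability}
\bigl|\,\|\bu\|_2^2-(1-p)(1-r(\bu)^2)\bigr|\le C\sqrt{\max\{\Gamma,0\}+\eta}\,.
\end{equation}
\end{theorem}
\begin{proof}
Write $F=F(\bu)$ and $r=r(\bu)$. Let $S_i$ be the sorted blocks of $\bu$ of size
$b$, with block norms $h_i$, and let $\rP_{i-1}$ be the associated projections in
(G3). Put $\br_0:=\bz$, $\rho_0:=1$, and
\[
\br_i:=\br_{i-1}-\rA\bu_{S_i},\qquad \rho_i:=\|\br_i\|_2,\qquad
g_i:=\|\rP_{i-1}\rA_{S_i}\|,\qquad 1\le i\le m .
\]
Lemma~\ref{lem:apriori} gives $\|\bu\|_2\le C$. Its second inequality, applied to
$\bu_{S_1\cup\cdots\cup S_i}$, gives $\rho_i\le C$ for all $i\le m$.

\emph{Step 1: the first and last blocks.} Put $\alpha:=\sum_{i\le J}h_i^2\le C$.
Since $Jb\le\eta^2N$, condition (G1) yields
\begin{equation}\label{eq:head}
|\rho_J^2-1-\alpha|\le C\eta .
\end{equation}
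The quantity $H$ in Lemma~\ref{lem:sort} equals $\kappa_pF\delta^{p/2-1}$, which is
at most $C/\delta$. The choice of $m$ gives $m^{1-1/p}\le(\eta\delta)^{1/p}$. As
$\|\rA\bu_{S_i}\|_2\le2h_i$, we conclude that
\begin{equation}\label{eq:tail}
\sum_{i>m}h_i\le C\varepsilon,\qquad |\rho_m-r|\le C\varepsilon .
\end{equation}
For $J<i\le m$, monotonicity gives
$h_i^2\le\|\bu\|_2^2/J\le C\varepsilon^4\le C\eta\varepsilon^2$. Thus, by the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:ratio}
\rho_{i-1}^2\le(\rho_i+2h_i)^2
\le(\rho_i^2+\varepsilon^2)\Bigl(1+\frac{4h_i^2}{\varepsilon^2}\Bigr)
\le(1+C\eta)(\rho_i^2+\varepsilon^2).
\end{equation}

\emph{Step 2: summation by parts.} Condition (G3) holds for all choices of sets,
and so it applies to the sorted blocks. By H\"older's inequality,
\[
\sum_{i=1}^kg_i^{2-p}\le k^{p/2}\Bigl(\sum_{i=1}^kg_i^2\Bigr)^{1-p/2}
\le(1+2\eta)^2\,k\,\delta^{1-p/2},\qquad 1\le k\le m .
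\]
Multiply this by $h_k^p-h_{k+1}^p\ge0$ for $k<m$ and by $h_m^p$ for $k=m$, and add.
Together with Lemma~\ref{lem:sort} and $\delta^{1-p/2}\le\eta$, this gives
\begin{equation}\label{eq:abel}
\begin{split}
\sum_{i=1}^mh_i^pg_i^{2-p}&\le(1+2\eta)^2\delta^{1-p/2}\sum_{i=1}^mh_i^p\\
&\le(1+2\eta)^2\delta^{1-p/2}(h_1^p+H)\le\kappa_pF+C\eta .
\end{split}
\end{equation}

\emph{Step 3: telescoping.} In the rest of the proof, $i$ ranges over $J<i\le m$.
Put $t_i:=\rho_{i-1}g_i$ and $\Psi_i:=\Psi(h_i,t_i)\ge0$. The vector $\br_{i-1}$
lies in the range of $\rP_{i-1}$, so
$\langle\br_{i-1},\rA\bu_{S_i}\rangle\le h_it_i$. Moreover,
$\|\rA\bu_{S_i}\|_2^2\ge(1-10\sqrt\delta)h_i^2$ by (G1). Expanding $\rho_i^2$, we
find numbers $e_i\ge0$ such that
\begin{equation}\label{eq:onestep}
\rho_{i-1}^2-\rho_i^2+e_i=2h_it_i-h_i^2+10\sqrt\delta\,h_i^2 .
\end{equation}
By the definition of $\Psi$, this is equivalent to
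\begin{equation}\label{eq:onestep2}
\rho_{i-1}^2-\rho_i^2+e_i+\Psi_i=\gamma_ph_i^pt_i^{2-p}+10\sqrt\delta\,h_i^2 .
\end{equation}
Let $q_i:=(\rho_i^2+\varepsilon^2)^{p/2-1}$, so that $c\le q_i\le\varepsilon^{-2}$.
The concavity of $x\mapsto x^{p/2}$ and \eqref{eq:ratio} give, respectively,
\[
(\rho_{i-1}^2+\varepsilon^2)^{p/2}-(\rho_i^2+\varepsilon^2)^{p/2}
\le\frac p2\,q_i(\rho_{i-1}^2-\rho_i^2),\qquad
q_it_i^{2-p}\le(1+C\eta)g_i^{2-p}.
\]
The first inequality holds whether the residual decreases or increases. Multiply
\eqref{eq:onestep2} by $pq_i/2$ and sum over $i$. Using \eqref{eq:abel}, the
identity $p\gamma_p\kappa_p=2$, and $\sqrt\delta\,\varepsilon^{-2}\le\eta$, we
obtain
\[
(\rho_J^2+\varepsilon^2)^{p/2}-(\rho_m^2+\varepsilon^2)^{p/2}
+c\sum_i(e_i+\Psi_i)\le F+C\eta .
\]
By \eqref{eq:head} and $\alpha\le C$, we have
$(\rho_J^2+\varepsilon^2)^{p/2}\ge1+c\alpha-C\eta$. By \eqref{eq:tail} and
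$\varepsilon^p=\eta$, we have
$(\rho_m^2+\varepsilon^2)^{p/2}\le(r+C\varepsilon)^p\le r^p+C\eta$. Hence
\begin{equation}\label{eq:deficit}
c\Bigl(\alpha+\sum_i(e_i+\Psi_i)\Bigr)\le\Gamma+C\eta .
\end{equation}
The left side is nonnegative, so $\Gamma\ge-C\eta$.

\emph{Step 4: the Euclidean norm.} Put $\Theta:=\max\{\Gamma,0\}+\eta\le C$. By
\eqref{eq:deficit}, each of $\alpha$, $\sum_ie_i$, and $\sum_i\Psi_i$ is
$O(\Theta)$. Sum \eqref{eq:onestep} and apply \eqref{eq:head}, \eqref{eq:tail}, and
$\varepsilon\le\eta$. This gives
\[
\sum_i(2h_it_i-h_i^2)=\rho_J^2-\rho_m^2+O(\Theta)=1-r^2+O(\Theta).
\]
The bounds on $\alpha$ and on the tail also give
$\sum_ih_i^2=\|\bu\|_2^2+O(\Theta)$. Since $t_i\le Cg_i$, inequality
\eqref{eq:abel} shows that $\sum_i(h_i^2+h_i^pt_i^{2-p})\le C$.
Lemma~\ref{lem:scalar} and the Cauchy--Schwarz inequality now yield
\[
\Bigl|\sum_ih_i^2-(1-p)\sum_i(2h_it_i-h_i^2)\Bigr|
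\le C\Bigl(\sum_i\Psi_i\Bigr)^{1/2}\le C\sqrt\Theta .
\]
As $\Theta\le C\sqrt\Theta$, these estimates prove \eqref{eq:stability}.
\end{proof}

\section{Excess Risk of Interpolation and Regularized Learning}\label{sec:risk}

This section returns to the regression model. We show that a sparse target has a
negligible effect on the cost of fitting the noise, and deduce the linear law
between training error and excess risk. Minimal norm interpolation and regularized
least squares are then treated as special cases.

For $\bw\in\bR^d$, define
\[
\bu:=\frac{\bw-\bw^*}{\sigma},\qquad W:=\kappa_p\sigma^pN^{1-p/2},\qquad
Q(\bw):=\frac{\|\bw\|_p^p-\|\bw^*\|_p^p}{W}.
\]
With this notation, $R(\bw)=\sigma^2r(\bu)^2$ and $\cE(\bw)=\sigma^2\|\bu\|_2^2$.
Conditions (G1)--(G3) do not involve $\bw^*$. The results of this section therefore
hold on a single event for all $s$-sparse targets.

\subsection{The linear law}

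\begin{lemma}\label{lem:signal}
Under (G1), every $\bw\in\bR^d$ satisfies
\[
(1-C\eta)F(\bu)-C\eta\,r(\bu)^p\le Q(\bw)\le F(\bu).
\]
\end{lemma}
\begin{proof}
The upper bound is subadditivity. Let $T$ be the support of $\bw^*$. Applying
subadditivity to the coordinates in $T$ gives
\begin{equation}\label{eq:cone}
\|\bw\|_p^p-\|\bw^*\|_p^p\ge\sigma^p\bigl(\|\bu\|_p^p-2\|\bu_T\|_p^p\bigr).
\end{equation}
By H\"older's inequality, \eqref{eq:parameters}, and Lemma~\ref{lem:apriori},
\[
\|\bu_T\|_p^p\le s^{1-p/2}\|\bu\|_2^p
\le C\eta N^{1-p/2}\bigl(r(\bu)^p+F(\bu)\bigr).
\]
Dividing \eqref{eq:cone} by $W$ proves the lower bound.
\end{proof}

\begin{definition}
Let $0\le\zeta\le1$. A vector $\bw$ is \emph{$\zeta$-efficient} if
$R(\bw)\le(1+\zeta)\sigma^2$ and
\[
\|\bw\|_p^p\le\|\bw'\|_p^p+\zeta W\quad\text{whenever }R(\bw')\le R(\bw).
\]
\end{definition}

\begin{theorem}[Linear law]\label{thm:law}
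Under (G1)--(G3), every $\zeta$-efficient vector $\bw$ satisfies
\begin{align}
\bigl|\cE(\bw)-(1-p)(\sigma^2-R(\bw))\bigr|&\le C\sigma^2\sqrt{\eta+\zeta},
\label{eq:law}\\
\bigl|Q(\bw)-1+(R(\bw)/\sigma^2)^{p/2}\bigr|&\le C(\eta+\zeta).\label{eq:cost}
\end{align}
\end{theorem}
\begin{proof}
Write $r=r(\bu)\le\sqrt2$ and $\tau:=\min\{r,1\}$, so that $r^p\le\tau^p+\zeta$.
Take $\bv$ from Lemma~\ref{lem:greedy}, and put $\bw':=\bw^*+\sigma\bv$. Then
$R(\bw')\le R(\bw)$. Efficiency and the upper bound in Lemma~\ref{lem:signal} give
\[
Q(\bw)\le Q(\bw')+\zeta\le1-\tau^p+\zeta+C\eta .
\]
The lower bound in that lemma now shows that $F(\bu)\le2+C\eta\le3$ and
$|F(\bu)-Q(\bw)|\le C\eta$. Thus Theorem~\ref{thm:stability} applies, and
\[
-C\eta\le F(\bu)+r^p-1\le2\zeta+C\eta .
\]
This proves \eqref{eq:cost}. Multiplying \eqref{eq:stability} by $\sigma^2$ proves
\eqref{eq:law}.
\end{proof}

\subsection{Minimal norm interpolation}

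Consider the problem
\begin{equation}\label{eq:mni}
\min\{\|\bw\|_p:\ \bw\in\bR^d,\ \rX\bw=\by\}.
\end{equation}
Under (G2), the matrix $\rX$ has rank $n$, so the problem is feasible. Its
objective is continuous and coercive, so a minimizer exists.

\begin{theorem}\label{thm:main}
Let $0<p<1$, define $N$ and $\Delta$ by \eqref{eq:eta}, and suppose that
$\Delta\le\Delta_p$. With probability at least $1-7e^{-N}$, for every $s$-sparse
$\bw^*$, every minimizer $\widehat\bw$ of \eqref{eq:mni} satisfies
\[
\Bigl|\frac{\cE(\widehat\bw)}{\sigma^2}-(1-p)\Bigr|\le C\Delta^{p(1-p)/18},\qquad
\Bigl|\frac{\|\widehat\bw\|_p^p-\|\bw^*\|_p^p}{\kappa_p\sigma^pN^{1-p/2}}-1\Bigr|
\le C\Delta^{p(1-p)/9}.
\]
In particular, if $d/n\to\infty$ and $(s+1)\log(d/n)=o(n)$, then
$\cE(\widehat\bw)/\sigma^2\to1-p$ in probability.
\end{theorem}
\begin{proof}
A minimizer is $0$-efficient and has zero training error. Apply
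Theorems~\ref{thm:design} and~\ref{thm:law}. In the stated limit, $\Delta\to0$ and
$N\to\infty$.
\end{proof}

The limit $1-p$ vanishes as $p\uparrow1$, in agreement with the consistency of
$\ell^1$ interpolation \cite{Wang2022}. We do not claim that the exponents of
$\Delta$ are optimal, and the constants are not uniform in $p$.

The theorem also locates the error. By Lemma~\ref{lem:sort}, the entries of
$\widehat\bw-\bw^*$ outside the $k$ largest have Euclidean norm at most
$C\sigma(N/k)^{1/p-1/2}$. All but an arbitrarily small fixed fraction of the excess
risk is thus carried by a constant multiple of $n/\log(d/n)$ coordinates.

\medskip
\begin{remark}
Problem \eqref{eq:mni} is NP-hard in the worst case \cite{Ge2011}. For $\bw^*=0$,
it can nevertheless be solved within a factor $1+C\eta$ by polynomially many
arithmetic operations whenever (G1)--(G3) hold. Run $k=\lceil CN\log d\rceil$ steps
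of the construction in Lemma~\ref{lem:greedy}, and let $\bv'$ be the solution of
$\rA\bv'=\bx_k$ with least Euclidean norm. By (G2),
$\|\bv'\|_2\le e^{-\beta k}/\theta$, so $\|\bv'\|_p^p\le d\|\bv'\|_2^p\le1$. Hence
$\sigma(\bv_k+\bv')$ interpolates the data and $F(\bv_k+\bv')\le1+C\eta$.
Theorem~\ref{thm:main} supplies the matching lower bound.
\end{remark}

\subsection{Regularized least squares}

For $\mu>0$, consider
\begin{equation}\label{eq:regularized}
\min_{\bw\in\bR^d}\bigl\{R(\bw)+\mu\|\bw\|_p^p\bigr\},
\end{equation}
and define the critical parameter
\[
\mu_*:=\gamma_p\Bigl(\frac{2\sigma^2\log(d/n)}{n}\Bigr)^{1-p/2}.
\]

\begin{theorem}\label{thm:path}
Suppose that $\Delta\le\Delta_p$. With probability at least $1-7e^{-N}$, for every
$s$-sparse $\bw^*$ and every $0<\mu\le2\mu_*$, every minimizer $\bw_\mu$ of
\eqref{eq:regularized} satisfies
\[
\Bigl|\frac{R(\bw_\mu)}{\sigma^2}-\tau^2\Bigr|
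+\Bigl|\frac{\cE(\bw_\mu)}{\sigma^2}-(1-p)(1-\tau^2)\Bigr|\le C\Delta^{p(1-p)/18},
\]
where $\tau:=\min\{1,(\mu/\mu_*)^{1/(2-p)}\}$.
\end{theorem}
\begin{proof}
Assume (G1)--(G3). Put $\lambda:=\mu/\mu_*$ and $r:=R(\bw_\mu)^{1/2}/\sigma$. Since
$\mu_*W=2\sigma^2/p$, the vector $\bw_\mu$ minimizes
$R(\bw)/\sigma^2+(2\lambda/p)Q(\bw)$. This objective equals one at $\bw^*$, and
Lemma~\ref{lem:signal} gives $Q(\bw_\mu)\ge-C\eta r^p$. Hence
$r^2\le1+C\eta r^p\le1+C\eta(1+r^2)$, and so $r^2\le1+C\eta$. No vector with
training error at most $R(\bw_\mu)$ has a smaller quasi-norm than $\bw_\mu$. Thus
$\bw_\mu$ is $C\eta$-efficient. By \eqref{eq:law}, it remains to prove that
$|r^2-\tau^2|\le C\sqrt\eta$.

Inequality \eqref{eq:cost} gives $Q(\bw_\mu)\ge1-r^p-C\eta$. Compare $\bw_\mu$ with
$\bw^*+\sigma\bv$, where $\bv$ is supplied by Lemma~\ref{lem:greedy} for this
$\tau$. We obtain
\[
r^2-\tau^2-\frac{2\lambda}p(r^p-\tau^p)\le C\eta .
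\]
If $\lambda\le1$, then $\lambda=\tau^{2-p}$. If $1<\lambda\le2$, then $\tau=1$ and
$r^p-\tau^p\le C\eta$, so we may replace $\lambda$ by $\tau^{2-p}=1$ after
enlarging $C$. In both cases,
\[
\tau^2\chi(r^2/\tau^2)\le C\eta,\qquad \chi(x):=x-1-\frac2p(x^{p/2}-1).
\]
The function $\chi$ is strictly convex on $[0,\infty)$, with
$\chi(1)=\chi'(1)=0$, $\chi''(1)>0$, and $\chi(x)/x\to1$ as $x\to\infty$. Therefore
$\chi(x)\ge c(x-1)^2/(x+1)$. It follows that
$(r^2-\tau^2)^2\le C\eta(r^2+\tau^2)\le C\eta$.
\end{proof}

Consequently, as $\Delta\to0$ with $0<\mu\le2\mu_*$, the ratio
$\cE(\bw_\mu)/\sigma^2$ tends to zero in probability if and only if
$\liminf\mu/\mu_*\ge1$.

\section{Deep Linear Networks}\label{sec:networks}

This section applies the preceding results to networks with minimal weights.
Convolutional networks couple the sine and cosine coefficients of each frequency,
so we first extend the theory to penalties with small groups and a few exceptional
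weights.

\subsection{Grouped and weighted penalties}

Fix a partition of $\{1,\ldots,d\}$ into groups $B$ of size one or two, and weights
$\omega_B\in(0,1]$. Define
\[
\Omega(\bw):=\sum_B\omega_B\|\bw_B\|_2^p .
\]

\begin{proposition}\label{prop:groups}
Suppose that at most $s$ groups satisfy $\omega_B\ne1$ or $\bw^*_B\ne0$. With
probability at least $1-7e^{-N}$, the conclusions of Theorems~\ref{thm:law},
\ref{thm:main}, and~\ref{thm:path} hold with the penalty $\|\cdot\|_p^p$ replaced
by $\Omega$.
\end{proposition}
\begin{proof}
In (G1), allow $\bv$ to be supported on $k$ groups. In (G3), let each $S_i$ be a
union of $b$ groups. Keep (G2) unchanged. The proof of Theorem~\ref{thm:design}
establishes these conditions with the same probability. Indeed, there are at most
$d$ groups, so \eqref{eq:count} still bounds the number of choices. For (G1), the
submatrices have at most $2k\le n$ columns, and
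$\sqrt{2k}+\sqrt{6kL}\le\sqrt{8kL}$. For (G3), the matrix $\rG_i$ has at most
$2ib<n$ rows and $2b$ columns. Hence $\bE\|\rG_i\|^2\le9mb$, and
$\bE Z\le\eta\sqrt{2kbL}$ still follows from \eqref{eq:parameters}.

The new (G1) implies the original one, so Lemma~\ref{lem:greedy} is available.
Since $\|\bv_B\|_2\le\|\bv_B\|_p$ and $\omega_B\le1$, we also have
\[
\Omega(\bw^*+\sigma\bv)-\Omega(\bw^*)\le\sigma^p\|\bv\|_p^p .
\]
Thus the comparison vectors used in Section~\ref{sec:risk} satisfy the same bounds
as before.

Now let $\bw=\bw^*+\sigma\bu$ be arbitrary. Write $\bu_B=u'_B\mathbf f_B$, where
$u'_B:=\|\bu_B\|_2$ and $\mathbf f_B$ is a unit vector supported on $B$. Let $\rA'$
have columns $\rA\mathbf f_B$. Then $\rA'\bu'=\rA\bu$ and $\|\bu'\|_2=\|\bu\|_2$,
and $\rA'$ has at least $d/2\ge mb$ columns. The vectors $\mathbf f_B$ are
orthonormal, so $\rA'$ satisfies the original (G1). It also satisfies the original
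(G3), because each of its blocks is a block of $\rA$ composed with an isometry, and
the ranges of its projections are contained in those for $\rA$. Hence
Lemma~\ref{lem:apriori} and Theorem~\ref{thm:stability} apply to $\rA'$ and $\bu'$.

If $T$ is the set of exceptional groups, subadditivity gives
\[
\sigma^p\bigl(\|\bu'\|_p^p-2\|\bu'_T\|_p^p\bigr)
\le\Omega(\bw)-\Omega(\bw^*)\le\sigma^p\|\bu'\|_p^p .
\]
Therefore Lemma~\ref{lem:signal} holds with $\rA'$ and $\bu'$ in place of $\rA$ and
$\bu$. These are all the facts used in the proofs of the three theorems.
\end{proof}

\begin{example}[Spiked covariance]
Let the inputs be centered Gaussian with covariance
$\Sigma=\operatorname{diag}(\lambda_1,\ldots,\lambda_d)$. Let $T$ be a set of at
most $s$ indices containing the support of $\bw^*$. Suppose that
$\lambda_j=\lambda_0>0$ for $j\notin T$ and $\lambda_j\ge\lambda_0$ for $j\in T$.
Covariances of this form, with suitable parameters, give benign overfitting for
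$p>1$ \cite{Barzilai2026}. The substitution $\bw\mapsto\Sigma^{1/2}\bw$ makes the
inputs isotropic and turns $\|\bw\|_p^p$ into a multiple of $\Omega$, with
singleton groups and weights $(\lambda_0/\lambda_j)^{p/2}$. For $0<p<1$, the excess
risk of minimal norm interpolation is therefore still $(1-p+o(1))\sigma^2$ as
$\Delta\to0$, however small $\lambda_0$ is.
\end{example}

\subsection{Diagonal and convolutional networks}

A linear network of depth $D$ with weights $\bv^{(1)},\ldots,\bv^{(D)}\in\bR^d$
computes $\bx\mapsto\langle\bw,\bx\rangle$. We consider the two architectures
\[
\bw=\bv^{(1)}\odot\cdots\odot\bv^{(D)}\quad\text{(diagonal)},\qquad
\bw=\bv^{(1)}*\cdots*\bv^{(D)}\quad\text{(convolutional)},
\]
where $\odot$ is the entrywise product and $*$ is circular convolution. The
\emph{weight cost} of the network is $\sum_{l=1}^D\|\bv^{(l)}\|_2^2$.

\begin{corollary}\label{cor:networks}
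Fix $D\ge3$. In the diagonal case, let $\bw^*$ be $s$-sparse. In the convolutional
case, let its discrete Fourier transform be $s$-sparse. Suppose that
$d/n\to\infty$ and $(s+1)\log(d/n)=o(n)$. If $\widehat\bw$ is the predictor of any
network with minimal weight cost among those that interpolate the data, then
\[
\frac{\cE(\widehat\bw)}{\sigma^2}\longrightarrow1-\frac2D\quad\text{in probability}.
\]
\end{corollary}
\begin{proof}
Put $p=2/D$. We recall the computation of the induced penalties from
\cite{Dai2021,Gunasekar2018}. By the arithmetic--geometric mean inequality, the
least weight cost of a diagonal network representing $\bw$ is $D\|\bw\|_p^p$. It is
attained when the factors of each coordinate have equal moduli.
Theorem~\ref{thm:main} proves the diagonal case.

Let $\mathcal F$ be the unitary discrete Fourier transform. It maps a circular
convolution to a constant multiple of an entrywise product. The same inequality
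shows that the least weight cost of a convolutional network is a constant multiple
of $\sum_k|(\mathcal F\bw)_k|^p$. Real filters attain this value: give all factors
the same Fourier moduli, and assign the phases to the first one.

Now use the real orthonormal Fourier basis, in which the inputs remain standard
Gaussian. A pair of conjugate frequencies forms a group $B$ of size two and
contributes $2^{1-p/2}\|\bw_B\|_2^p$ to this sum. At most two frequencies are
self-conjugate. Each of them forms a singleton $B$ and contributes $\|\bw_B\|_2^p$.
The penalty is thus a multiple of $\Omega$, with weight $1$ on the pairs and weight
$2^{p/2-1}$ on the singletons. Proposition~\ref{prop:groups}, applied with $s+2$ in
place of $s$, completes the proof.
\end{proof}

Thus three layers already lead to a limiting excess risk of $\sigma^2/3$, and four
layers to $\sigma^2/2$. The limit increases with the depth and stays below the
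noise level.

\end{document}
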